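# When Can the SNP Density Estimator Be Treated as Parametric? Testing Normality with a Growing Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives the null distribution of the likelihood ratio test of normality against the SNP (semi-nonparametric) density on the real line, when the number of Hermite terms $K$ diverges and $K=O(n^\alpha)$ for some $\alpha<1$. When location and scale are estimated and the density has no lower-bound term, chi-square critical values are asymptotically correct in two separate ranges, and only there: $K\ll\ln n$ and $\ln n\ll K\ll(\ln n/\ln\ln n)^3$. Between these ranges the test over-rejects, and the standardized statistic converges to the supremum of a planar white noise over a family of ellipses. For $K\gg(\ln n/\ln\ln n)^3$ its size tends to zero. When location and scale are fixed at their true values, with or without the lower-bound term, the critical values are correct if and only if $K\le\frac12\ln n+o((\ln n)^{2/3})$. We also treat the two-sample likelihood ratio when the common density is normal.

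Keywords: SNP Density Estimator, Likelihood Ratio, Wilks Phenomenon, Semicircle Law

JEL Classification: C12 C14

## 1 Introduction

The SNP estimator of Gallant and Nychka (1987) fits a squared polynomial times a normal density by maximum likelihood. Fenton and Gallant (1996) obtain its $L_1$ rate, Coppejans and Gallant (2002) its Hellinger rate, and Kim (2006) studies the uniform rate of a version with truncated support. Kim lists two inferential attractions of the method. Normality can be tested through the significance of the higher terms, and inference can apparently proceed as if the model were parametric. For the second point he refers to Eastwood and Gallant (1991) and Fan, Zhang, and Zhang (2001), whose results concern other models. This paper determines exactly when the parametric treatment is right for the likelihood ratio test of normality on the real line.

The closest earlier work is Amengual, Bei, and Sentana (2025), who study this hypothesis for a fixed number of terms, where the information matrix is singular. With a growing number of parameters, Portnoy (1988) justifies the chi-square approximation in regular exponential families for $K=o(n^{2/3})$. He, Meng, Zeng, and Xu (2021) find sharp polynomial thresholds in normal multivariate analysis, and Sur, Chen, and Candès (2019) show that the approximation fails in logistic regression when the dimension is proportional to $n$. Sieve likelihood ratio theory, as in Chen and Liao (2014), concerns restrictions on a functional. To our knowledge, no limit law has been available for the SNP test of normality with $K\to\infty$. The scores are unbounded, and a squared linear likelihood has a local maximum for each attainable sign pattern (compare Friedman, Sturmfels, and Wiesmann (2025)).

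We find that, as $K$ increases, the chi-square approximation holds, fails, holds again, and then fails in the opposite direction. The reason is geometric. The first $K$ Hermite functions with scale $\sigma$ spread their degrees of freedom over an interval of radius $2\sigma\sqrt K$ according to the semicircle law, and only those placed where the data are dense contribute to the statistic. With a fixed scale, this interval outgrows the sample at $K=\frac12\ln n$. An estimated scale shrinks to prevent the loss. When $K$ is of order $\ln n$, a whole region of locations and scales fits the null, and the search over it inflates the statistic, much as in Davies (1977). For larger $K$ this region collapses to a point. Finally, the interval must reach the extreme observations, and the degrees of freedom wasted in the sparse tails become visible at $K\asymp(\ln n/\ln\ln n)^3$.

Section 2 states and derives the null distribution. Section 3 treats the comparison of two densities, and Section 4 concludes. The lemmas are proved in the Appendix.

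## 2 SNP Likelihood Ratio with Unbounded Support

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h_k=He_k\sqrt{\phi/k!}$ be the orthonormal Hermite functions. For $\theta=(\mu,\sigma)$ with $\sigma>0$, put
$$V_\theta=\operatorname{span}\{\sigma^{-1/2}h_k((x-\mu)/\sigma):0\le k<K\}\subset L_2(\mathbb R).$$
The SNP densities in equations (1)–(2) of Kim (2006) are
$$f(x)=(1-\epsilon_0)g(x)^2+\epsilon_0\sigma^{-1}\phi((x-\mu)/\sigma),\qquad g\in V_\theta,\quad\|g\|=1. \tag{1}$$

Let $LR_n$ be twice the log ratio of the likelihood maximized over (1), with $\epsilon_0=0$ and $\theta$ free, to the maximized normal likelihood. Let $LR_n^0$ be the corresponding statistic when $\theta$ is fixed at its true value in both models and $\epsilon_0\in[0,1)$ is any constant. All maxima are global. The *nominal test* of level $\eta\in(0,1)$ rejects when the statistic exceeds the upper $\eta$ quantile of $\chi^2_{K-1}$.

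**Assumption 2.1** *(i) $x_1,\dots,x_n$ are i.i.d. normal. (ii) $K=K(n)$ is nonrandom, $K\to\infty$, and $K=O(n^\alpha)$ for some $\alpha<1$.*

### 2.1 Null Distribution

Write $L=\ln n$. Let $\mathrm{sc}$ be the semicircle law, with density $\frac2\pi\sqrt{1-s^2}$ on $[-1,1]$. Define
$$\Psi(t)=\mathrm{sc}\{s^2>1-t\}=\tfrac2\pi\big(\arcsin\sqrt t-\sqrt{t(1-t)}\big),\qquad t_n=\frac{(\ln(K/L^{3/2}))_+}{L}.$$
Note that $\Psi(t)\sim\frac4{3\pi}t^{3/2}$ as $t\to0$.

For $m\in\mathbb R$ and $r>0$, let $\mathcal E(m,r)=\{(x,y):(x-m)^2/r^2+r^2y^2\le1\}$. Let $\mathbb G$ be the continuous centered Gaussian field with covariance $\pi^{-1}\operatorname{area}(\mathcal E(m,r)\cap\mathcal E(m',r'))$. Finally, put
$$\Lambda(k,y,\sigma)=\sup_{0\le u<\min(\sigma^2,\sigma^{-2})}\Big\{2k\operatorname{artanh}u-\frac{yu}{\sigma^2-u}\Big\},$$
$$\Theta_\gamma=\big\{(m,r):\ r>0,\ \ |m|+r\le1,\ \ \Lambda(\gamma,m^2,r/\sqrt{2\gamma})\ge1\big\}.$$

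**Theorem 2.1** *Suppose Assumption 2.1 holds.*

*(i) If $K/L\to0$, then $(LR_n-K)/\sqrt{2K}\to_dN(0,1)$.*

*(ii) If $K/L\to\gamma\in(0,\infty)$, then $(LR_n-K)/\sqrt{2K}\to_d\sup_{\Theta_\gamma}\mathbb G$. The set $\Theta_\gamma$ is compact and contains a nondegenerate segment.*

*(iii) If $K/L\to\infty$, then for some $\tau_n\to_dN(0,1)$,*
$$LR_n=K-(1+o_p(1))K\Psi(t_n)+\sqrt{2K}\,\tau_n.$$
*In particular, $LR_n/K\to_p1-\Psi(\alpha)$ when $K\asymp n^\alpha$ with $0<\alpha<1$.*

**Corollary 2.1** *Suppose Assumption 2.1 holds. Put $K^*=(L/\ln L)^3$ and $z_\eta=\Phi^{-1}(1-\eta)$. The nominal test based on $LR_n$ behaves as follows.*

| Growth of $K$ | Asymptotic size |
|---|---|
| $K/L\to0$ | $\eta$ |
| $K/L\to\gamma\in(0,\infty)$ | strictly above $\eta$ |
| $K/L\to\infty$ and $K/K^*\to0$ | $\eta$ |
| $K/K^*\to\lambda\in(0,\infty)$ | $1-\Phi(z_\eta+\sqrt{3\lambda}/\pi)$ |
| $K/K^*\to\infty$ | $0$ |

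The second line holds because the supremum dominates the maximum of two standard normal variables with correlation below one. The last three lines follow by evaluating $K\Psi(t_n)/\sqrt{2K}$, using $t_n\sim\frac32\ln L/L$ when $K\asymp K^*$. Every sequence $K(n)$ has a subsequence in one of the five lines, so the classification is complete.

Although the estimator is equivariant, fixing location and scale changes the answer. Put
$$d_n=K\{1-\Psi((1-L/(2K))_+)\}.$$

**Theorem 2.2** *Suppose Assumption 2.1 holds. If $K=o(L^3/(\ln L)^8)$, then $(LR^0_n-d_n)/\sqrt{2d_n}\to_dN(0,1)$. If $K/L\to\infty$, then $LR_n^0=o_p(K)$. Hence the size of the nominal test based on $LR_n^0$ tends to $\eta$ if and only if $(K-L/2)_+=o(L^{2/3})$.*

### 2.2 Derivation of the Null Distribution

By equivariance we take the data to be standard normal, with law $P$ and empirical measure $P_n$. Put
$$M=K+L,\quad H=\ln M,\quad R=K(H/L)^{3/2},\quad g_0=\sqrt\phi,\quad\theta_0=(0,1),\quad A=\tfrac d{dx}+\tfrac x2.$$
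Passing to subsequences, we assume that $K/L\to\gamma\in[0,\infty]$, that $H/L$ converges, and that $K$ stays on one side of each of $\sqrt L$ and $L^{11/4}$. Positive constants $c,C$ may depend on the sequence $K(n)$. Inequalities between random quantities are asserted with probability tending to one.

For a set $J$ and a function $p$, define
$$\ell_J(p)=\sum_{x_i\in J}\ln p(x_i)^2-n\int_J(p^2-1)\phi,\qquad\ell=\ell_{\mathbb R}.$$
Rescaling $g$ to unit norm can only increase $\ell(g/g_0)$. So the estimator $(\hat\theta,\hat g)$ maximizes $\ell(g/g_0)$ over all $\theta$ and all $g\in V_\theta$. With $\hat p=\hat g/g_0$, we have $LR_n=2\ell(\hat p)+O_p(1)$.

To each $\theta$ we attach
$$a=2\sigma\sqrt K,\qquad I_\theta=[\mu-a,\mu+a],\qquad(m,r)=(\mu,a)/\sqrt{2L},$$
and we set $\Delta(\theta,\theta')=|\mu-\mu'|/a+|\ln(\sigma'/\sigma)|$. Let $\Pi_\theta$ be the orthogonal projection onto $V_\theta$. Then $D_\theta(J)=\operatorname{tr}(\Pi_\theta1_J)$ counts the degrees of freedom located in $J$.

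The function $K^{-1}\sum_{k<K}h_k^2$ is the mean eigenvalue density of the Gaussian unitary ensemble. Götze and Tikhomirov (2005) show that, after rescaling, its Kolmogorov distance from the semicircle law is $O(1/K)$. Thus, uniformly in $\theta$ and intervals $J$,
$$D_\theta(J)=K\,\mathrm{sc}((J-\mu)/a)+O(1).\tag2$$

**Lemma 2.1** *The estimator exists, and $\hat\theta\in\mathcal P=\{|\mu|\le M^2,\ M^{-1}\le\sigma\le M^2\}$. For a suitable sign of $\hat g$ and a constant $C_0$, the error $\delta=\hat g-g_0$ satisfies*
$$\|\delta\|+\|A\delta\|+\|\delta\|_\infty+\|\delta'\|_\infty\le M^{C_0}/\sqrt n.$$
*If $\gamma>0$, then $\hat r\ge c$. If $\gamma=\infty$ and $H=o(L)$, then $\hat r\ge1-o_p(1)$.*

Define $\xi(y)>0$ by $n\phi(\xi(y))=y$. For a large constant $C_1$, the *core* is $\mathcal C=\{|x|\le\xi(M^{C_1})\}$ if $H=o(L)$, and is empty otherwise. Put
$$x_d^-=\xi(H^5K/L),\quad x_d=\xi(K/L),\quad x_e^-=\xi(H^2\sqrt L),\quad x_e=\xi(\sqrt L/H).$$
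The *tail* is $\mathcal T=[-x_e,x_e]\setminus\mathcal C$. It has length of order $H/\sqrt L$, and $M^{-1}\le n\phi\le M^C$ on it. Since $nP(|x|>x_e)\to0$,
$$\ell(\hat p)\le\ell_{\mathcal C}(\hat p)+\ell_{\mathcal T}(\hat p)+o(1).$$
When $K\ge L^{11/4}$, the formula $\xi(y)^2=2\ln(n/y)-\ln2\pi$ gives
$$1-x^2/x'^2\sim t_n\ \text{ for }x\in\{x_d^-,x_d\},\ x'\in\{x_e^-,x_e\},\qquad K\Psi(t_n)\asymp R.\tag3$$
Let $\theta^*$ be the point with $\mu=0$ and $a=x_e$, and let $B(\theta)=\|g_0-\Pi_\theta g_0\|^2$.

**Lemma 2.2** *(i) If $\gamma<\infty$, then $\Lambda((K+1)/L,\hat m^2,\hat\sigma)\ge1-o(1)$. If $\gamma=0$, then $\Delta(\theta_0,\hat\theta)\le Ce^{-L/(12K)}$.*

*(ii) If $0<\gamma<\infty$ and $(m,r)$ is fixed with $\Lambda(\gamma,m^2,r/\sqrt{2\gamma})>1$, then $nB(\theta)\to0$. If $\gamma=\infty$, then $nB(\theta^*)\to0$.*

*(iii) $\Lambda$ is upper semicontinuous on $k,\sigma>0$, $y\ge0$. For $0<\gamma<\infty$, the set $\Theta_\gamma$ is compact, contains a nondegenerate segment, and is the closure of the set where its defining inequalities are strict.*

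Let $F_n$ be the empirical distribution function and $\alpha_n=\sqrt n(F_n-\Phi)$. By Komlós, Major, and Tusnády (1975), we can construct the sample together with a Gaussian white noise $Z$ on $L_2(\mathbb R)$ such that
$$\sup_x|\alpha_n(x)-Z(g_01_{(-\infty,x]})+\Phi(x)Z(g_0)|=O_p(L/\sqrt n).\tag4$$
For a subspace $S$ with orthonormal basis $e_j$, write $\chi^2(S)=\sum_jZ(e_j)^2$. Put $Y_n(\theta)=(\chi^2(V_\theta)-K)/\sqrt{2K}$.

**Lemma 2.3** *As a process in $(m,r)$, $Y_n$ converges weakly to $\mathbb G$, uniformly on compact sets. If $\theta_n$ is nonrandom and $\Delta(\theta_n,\theta_n')=o_p(1)$, then $Y_n(\theta_n')-Y_n(\theta_n)=o_p(1)$.*

Let $\kappa=M^{-C_2}$, where the large constant $C_2$ is chosen after $C_1$. Take a grid of at most $M^C$ points of $\mathcal P$, containing $\theta_0$, that is $\kappa$-dense for $\Delta$. Let $\bar\theta$ be a grid point within $\kappa$ of $\hat\theta$, equal to $\theta_0$ when possible.

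Let $S_\theta(J)\subset V_\theta$ be spanned by the eigenfunctions of $\Pi_\theta1_J\Pi_\theta$ with eigenvalue at least $1-\kappa$. Lemma A.2 shows that $\dim S_\theta(\mathcal C)=D_\theta(\mathcal C)+O(H^2)$. The bound $\Pr(|\chi_d^2-d|>2\sqrt{dx}+2x)\le2e^{-x}$ therefore gives, uniformly on the grid and at any nonrandom $\theta$,
$$\chi^2(S_\theta(\mathcal C))=\chi^2(V_\theta)-D_\theta(\mathcal C^c)+O\big(\sqrt{HD_\theta(\mathcal C^c)}+H^2\big),\qquad\chi^2(V_\theta)=K+O(\sqrt{KH}+H).\tag5$$

**Lemma 2.4** *Write $\bar D=D_{\bar\theta}(\mathcal C^c)$ and $D^\circ=D_{\bar\theta}(|x|>x_d)$.*

*(i) $2\ell_{\mathcal C}(\hat p)\le\chi^2(S_{\bar\theta}(\mathcal C))+CH^2$. If $K\le\sqrt L$, then $2\ell_{\mathcal C}(\hat p)\le\chi^2(V_{\theta_0})+O_p(1)$.*

*(ii) If $\gamma=0$, then $\ell_{\mathcal T}(\hat p)=o_p(1)$.*

*(iii) If $\gamma>0$, then $2\ell_{\mathcal T}(\hat p)\le\bar D/4+C(H^{3/2}R+H^3)$.*

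*(iv) If $K\ge L^{11/4}$, then $\bar D\le C(D^\circ+R)$ and*
$$2\ell_{\mathcal T}(\hat p)\le\bar D-D^\circ+o(D^\circ+R)-cR\sqrt H\,1\{\hat a<x_e^-\}.$$

*When $\theta$ is fixed at $\theta_0$, (i) and (ii) still hold, and $\ell_{\mathcal T}(\hat p)\le C(H^2\sqrt{K/L}+H^3)$ for $\gamma>0$.*

**Lemma 2.5** *Let $\theta\in\mathcal P$ be nonrandom with $nB(\theta)\to0$, and let $d=\dim S_\theta(\mathcal C)$. Then*
$$\max_{g\in V_\theta}2\ell(g/g_0)\ge\chi^2(S_\theta(\mathcal C))-o_p(\sqrt d)-O_p(1).$$
*If $K\ge L^{11/4}$ and $\theta=\theta^*$, the maximum is at least $\chi^2(V_{\theta^*})-(1+o_p(1))K\Psi(t_n)-o_p(\sqrt K)$.*

We now derive Theorem 2.1 in three cases.

*Case 1: $\gamma=0$.* Lemma 2.5 at $\theta_0$ gives $2\ell(\hat p)\ge\chi^2(V_{\theta_0})-o_p(\sqrt K)$, because $S_{\theta_0}(\mathcal C)=V_{\theta_0}$ by Lemma A.1. The matching upper bound follows from Lemma 2.4(i)–(ii). When $K>\sqrt L$, it also uses $H^2=o(\sqrt K)$ and Lemmas 2.2(i) and 2.3. Hence
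$$LR_n=\chi^2(V_{\theta_0})+o_p(\sqrt K).\tag6$$

*Case 2: $\gamma>0$ and $K\le L^{11/4}$.* Here $H^{3/2}R+H^3=o(\sqrt K)$, so (5) and Lemma 2.4 give
$$2\ell(\hat p)\le\chi^2(V_{\bar\theta})-\bar D/2+o(\sqrt K).$$
If $\gamma<\infty$, take any fixed $(m,r)$ that satisfies the inequalities of $\Theta_\gamma$ strictly. If $\gamma=\infty$, take $\theta=\theta^*$. In either case $D_\theta(\mathcal C^c)\le C(R+1)$, and Lemma 2.5 gives $2\ell(\hat p)\ge\chi^2(V_\theta)-o_p(\sqrt K)$.

Comparing the two bounds and using (5), we find $\bar D=o_p(K)$. By (2),
$$|\hat m|+\hat r\le1+o_p(1).\tag7$$
If $\gamma<\infty$, then (7), Lemma 2.1 and Lemma 2.2 show that the distance from $(\hat m,\hat r)$ to $\Theta_\gamma$ tends to zero in probability. The lower bound holds at each point of a dense subset of $\Theta_\gamma$. Lemma 2.3 now gives
$$(LR_n-K)/\sqrt{2K}=\sup_{\Theta_\gamma}Y_n+o_p(1),\tag8$$
which proves (ii). If $\gamma=\infty$, then (7) and Lemma 2.1 give $\Delta(\theta^*,\bar\theta)=o_p(1)$. Since $K\Psi(t_n)=o(\sqrt K)$ here,
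$$LR_n=\chi^2(V_{\theta^*})-(1+o_p(1))K\Psi(t_n)+o_p(\sqrt K).\tag9$$

*Case 3: $K\ge L^{11/4}$.* By (5) and Lemma 2.4,
$$2\ell(\hat p)\le\chi^2(V_{\bar\theta})-(1-o(1))D^\circ+o(R)-cR\sqrt H\,1\{\hat a<x_e^-\}.\tag{10}$$
Among intervals of a given length, the centered one has the largest semicircle mass. So $\hat a\ge x_e^-$ implies $D^\circ\ge(1-o(1))K\Psi(t_n)$, by (2) and (3). If $\hat a<x_e^-$, the last term of (10) is of larger order than $K\Psi(t_n)$. In both cases
$$2\ell(\hat p)\le\chi^2(V_{\bar\theta})-(1-o(1))K\Psi(t_n).$$

It remains to replace $\bar\theta$ by $\theta^*$. If $H\asymp L$, then $R\asymp K$ and (5) suffices. If $H=o(L)$, then $R=o(K)$, and comparing (10) with Lemma 2.5 gives $\bar D=o_p(K)$. Thus $\Delta(\theta^*,\bar\theta)=o_p(1)$ as before. Together with Lemma 2.5 this gives (9), and (iii) follows. ■

For Theorem 2.2 we take $\epsilon_0=0$; Appendix H covers $\epsilon_0>0$. If $\gamma=0$, then eventually $d_n=K$ and Case 1 applies. If $\gamma>0$, then $d_n\asymp\sqrt{KL}$, and (2) gives $\dim S_{\theta_0}(\mathcal C)=d_n+O(H\sqrt{K/L}+H^2)$. By Lemmas 2.4 and 2.5,
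$$LR_n^0=\chi^2(S_{\theta_0}(\mathcal C))+O_p(H^2\sqrt{K/L}+H^3)+o_p(\sqrt{d_n}).$$
The remainder is $o_p(\sqrt{d_n})$ if $K=o(L^3/(\ln L)^8)$, and the whole expression is $o_p(K)$ if $\gamma=\infty$. Finally, $K-d_n=o(\sqrt K)$ exactly when $(K-L/2)_+=o(L^{2/3})$. ■

## 3 Comparison of Two Densities Using the SNP Likelihood Ratio

Kim (2006) compares two SNP estimates through a weighted Kullback–Leibler statistic. A researcher who treats the model as parametric would instead use the likelihood ratio $LR_n^{(2)}$. It is twice the gain in log likelihood from fitting two samples separately rather than jointly. We take $K$ terms, free $\theta$ and $\epsilon_0=0$ in all three fits.

**Theorem 3.1** *Suppose two independent samples of size $n$ satisfy Assumption 2.1 with the same normal law. Then parts (i) and (iii) of Theorem 2.1 hold for $LR_n^{(2)}$. If $K/L\to\gamma\in(0,\infty)$, then*
$$\frac{LR_n^{(2)}-K}{\sqrt{2K}}\to_d\sup_{\Theta_\gamma}\mathbb G_1+\sup_{\Theta_\gamma}\mathbb G_2-\sup_{\Theta_\gamma}\Big(\frac{\mathbb G_1+\mathbb G_2}2+\frac{\mathbb G_3}{\sqrt2}\Big),$$
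*where the $\mathbb G_j$ are independent copies of $\mathbb G$. This limit has positive mean.*

**Proof.** Couple the samples with independent noises $Z_1,Z_2$. The pooled sample satisfies (4) with $Z=(Z_1+Z_2)/\sqrt2$. Replacing $n$ by $2n$ in $\theta^*$, $t_n$ and $(m,r)$ changes (8) and (9) only within their remainders.

For every $\theta$, the sum of the two separate values of $\chi^2(V_\theta)$ minus the pooled value equals $\chi^2(V_\theta)$ computed from $(Z_1-Z_2)/\sqrt2$. So (6) and (9) give the first claim.

For the second, the pooled value is the average of the separate values plus $\sum_jZ_1(e_j)Z_2(e_j)$. After division by $\sqrt K$, this last process has the covariance of $Y_n$ and is uncorrelated with the two separate processes. The proof of Lemma 2.3 gives joint convergence, and (8) applies. The three suprema have the same positive mean. ■

In particular, when $K\asymp n^\alpha$ and the common density is normal, the parametric two-sample test has asymptotic size zero.

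## 4 Conclusion

For the likelihood ratio test of normality, the SNP model with estimated location and scale can be treated as parametric in two separate ranges of $K$. Neither range contains the polynomial growth rates used in the convergence rate literature. Since $LR_n$ is pivotal under normality, exact critical values can be simulated, provided the global maximum is computed. Our results do not cover non-normal nulls, a truncated support, data-dependent $K$, or a positive $\epsilon_0$ combined with estimated location and scale.

# Appendix

We write $\|v\|_J$ for the supremum of $|v|$ on $J$, and $V_\theta^+$ for $V_\theta$ with one more term. A quantity is *negligible* if it is $O(M^C\sqrt\kappa)$ with an exponent $C$ that does not depend on $C_2$. We take $C_2$ so large that all sums of negligible terms below tend to zero.

For a polynomial $Q$ of degree at most $\nu$ and an interval $J$, the Markov and Nikolskii inequalities (DeVore and Lorentz (1993, Chapter 4)) state that
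$$\|Q'\|_J\le2\nu^2|J|^{-1}\|Q\|_J,\qquad\|Q\|_J\le C(\nu^2/|J|)^{1/j}\|Q\|_{L_j(J)},\quad j=1,2.\tag{11}$$

## A Bounds for Hermite Series

We have $|h_k|\le1$, so $\|v\|_\infty^2\le(K+1)\|v\|^2/\sigma$ on $V_\theta^+$. Also $Ah_k=\sqrt k\,h_{k-1}$, so
$$\|Av\|^2\ge\|v\|^2-\langle v,g_0\rangle^2.\tag{12}$$
Direct differentiation shows that $AV_\theta\subset V_\theta^+$ for every $\theta$.

Translations and dilations are generated by $(A-A^*)/2$ and $(A^2-A^{*2})/2$. Their commutators with $\Pi_{\theta_0}$ have rank at most four, and norms $O(\sqrt K)$ and $O(K)$ respectively. Hence, in trace norm,
$$\|\Pi_\theta-\Pi_{\theta'}\|_1\le CK\Delta(\theta,\theta').\tag{13}$$
The same holds for the projections onto $V_\theta^+$.

The first lemma is a form of the weighted Bernstein–Walsh inequality (see Saff and Totik (1997)).

**Lemma A.1** *Let $v\in V_\theta^+$, $s=(x-\mu)/a$ and $t=|y|/a\le1$. Then*
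$$|v(x)|\le\|v\|_{I_\theta}\exp\{-K\max[(|s|-1)_+^{3/2},(|s|-1)_+^2]\},\tag{14}$$
$$|v(x+iy)|\le\|v\|_{I_\theta}\exp\{CKt[(1-s^2)_++t]^{1/2}\}.\tag{15}$$

**Proof.** Take $\theta=\theta_0$, so that $v(z)=Q(z)e^{-z^2/4}$ with $\deg Q\le K$. Put $z=\sqrt K(w+1/w)$. The function $Q(z)w^{-K}\exp\{-K(1+w^{-2})/2\}$ is analytic on $|w|\ge1$, including infinity, and has modulus $|v(z)|$ on $|w|=1$. By the maximum principle, $|v(z)|\le\|v\|_{I_\theta}e^{KG(z/a)}$, where
$$G(z/a)=\ln|w|-\tfrac14\operatorname{Re}(w^2-w^{-2})=-2\operatorname{Re}\int_1^{z/a}\sqrt{u^2-1}\,du.$$
For real $z$ this gives (14).

For (15), integrate vertically from the real axis, where $G\le0$. With $\zeta=(s+it)^2-1$,
$$(\operatorname{Im}\sqrt\zeta)^2=(|\zeta|-\operatorname{Re}\zeta)/2\le C[(1-s^2)_++t].$$
The last bound is immediate for $|s|\le2$. For $|s|>2$, use $|\zeta|-\operatorname{Re}\zeta\le(\operatorname{Im}\zeta)^2/(2\operatorname{Re}\zeta)$. ■

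The second lemma is analogous to the eigenvalue count of Landau and Widom (1980). Its proof uses the familiar low-rank structure of Cauchy kernels (see Beckermann and Townsend (2017)).

**Lemma A.2** *Let $J$ be a union of at most two intervals. Only $O(H^2)$ eigenvalues $\lambda_j$ of $\Pi_\theta1_J\Pi_\theta$ lie in $(\kappa,1-\kappa)$. Hence both $S_\theta(J)$ and the span $S'_\theta(J)$ of the eigenfunctions with $\lambda_j>\kappa$ have dimension $D_\theta(J)+O(H^2)$.*

**Proof.** Take $\theta=\theta_0$. By the Christoffel–Darboux formula, $\Pi$ has kernel
$$\sqrt K\,\{h_K(x)h_{K-1}(y)-h_{K-1}(x)h_K(y)\}/(x-y).$$
The operator $1_J\Pi1_{J^c}$ has squared singular values $\lambda_j(1-\lambda_j)$. Its kernel lives on at most six rectangles, each contained in a quadrant $\{x>z>y\}$ or $\{y>z>x\}$.

In such a quadrant, the regions where $\max(|x-z|,|y-z|)$ is below $\kappa$ or above $1/\kappa$ contribute $O(K\kappa)$ to the Hilbert–Schmidt norm. The rest is covered by $O(H)$ dyadic squares, on each of which $|x-y|\in[t,3t]$ for some $t\ge\kappa$. On each square, a Taylor polynomial of degree $O(H)$ approximates $1/(x-y)$ within $\kappa$, and it yields an operator of rank $O(H)$.

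So $1_J\Pi1_{J^c}$ is within $CK\kappa$ of an operator of rank $O(H^2)$. Since $C^2K^2\kappa^2<\kappa(1-\kappa)$, the claim follows. ■

## B Proof of Lemma 2.1

Consider a unit vector $g\in V_\theta$ whose likelihood is at least that of $\phi$, so that $P_n\ln g^2\ge-2$. By (14),
$$\ln g(x)^2\le\ln((K+1)/\sigma)-2\big(|x-\mu|/(2\sigma)-\sqrt K\big)_+^2.$$
Also $P_n(x-\mu)^2\ge(1+\mu^2)/2$ for all $\mu$. These bounds give $\sigma\le CK$ and $(1+\mu^2)/\sigma^2\le C(K+\ln(K/\sigma))$. Hence $\theta\in\mathcal P$, and the maximum is attained.

Next we use bracketing, as in Wong and Shen (1995). By (14) with more terms, the derivatives of $g$ with respect to $\theta$ and its coefficients are bounded by $M^C/(1+|x|)$. So there are $e^{CKL}$ functions $\bar g$ such that each $g$ satisfies $|g|\le\bar g$ and $\|\bar g-|g|\|\le1/n$ for one of them. If $\||g|-g_0\|\ge\varepsilon$, then
$$\Pr\Big(\prod_i\bar g(x_i)/g_0(x_i)\ge1\Big)\le\langle\bar g,g_0\rangle^n\le e^{1-n\varepsilon^2/2}.$$
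It follows that $\||\hat g|-g_0\|\le\varepsilon:=C\sqrt{KL/n}$.

Let $J$ be any interval of length $M^{-2}$. By the Cauchy–Schwarz inequality,
$$\|\hat g^2-\phi\|_{L_1(J)}\le C\varepsilon(\varepsilon+\|g_0\|_J).\tag{16}$$
By (15), $\hat g$ and $g_0$ are bounded by $CM$ on the strip $|\operatorname{Im}z|\le M^{-2}$. So Taylor polynomials of degree $CL$ approximate $\hat g^2-\phi$, $\delta$ and their derivatives within $n^{-3}$ on $J$. Since $\|g_0\|_J\le2g_0(x)+\varepsilon$ for $x\in J$, (11) and (16) give
$$|\hat g^2-\phi|\le M^C\varepsilon(\varepsilon+g_0)\quad\text{on }\mathbb R.$$

Considering $g_0\ge\varepsilon$ and $g_0<\varepsilon$ separately, we obtain $||\hat g|-g_0|\le M^C\varepsilon$ everywhere. Thus $\hat g$ has no zero on the interval $\{g_0>M^C\varepsilon\}$, and we choose it positive there. Then $\|\delta\|_\infty\le3M^C\varepsilon$. The first inequality in (11) bounds $\|\delta'\|_\infty$, and hence $\|A\delta\|_{I_{\hat\theta}}$. Since $A\delta=A\hat g\in V^+_{\hat\theta}$, (14) bounds $\|A\delta\|$. Finally, (12) bounds $\|\delta\|$.

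For the last two claims, suppose by symmetry that $\hat\mu\le0$. For $x_0\ge\hat a$, (14) gives
$$\int_{x_0}^\infty\hat g^2\le M^C\exp\{-2K(x_0/\hat a-1)^2\}.$$
If $P(x>x_0)\gg\varepsilon^2$, the right side cannot be below $1/n$. For $\gamma>0$, take $x_0=\sqrt{(1-\alpha)L}$. For $\gamma=\infty$ and $H=o(L)$, take $x_0=t\sqrt{2L}$ with any fixed $t<1$. ■

## C Proof of Lemma 2.2

Let $c_k$ be the coefficients of $g_0$ in the Hermite basis with parameter $\theta$. Let $N$ be a random index with $\Pr(N=k)=c_k^2$, so that $B(\theta)=\Pr(N\ge K)$. Put
$$\beta=-\frac{\mu\sigma}{1+\sigma^2},\qquad\rho=\frac{1-\sigma^2}{1+\sigma^2}.$$
A Gaussian integral gives $\sum_kc_kt^k/\sqrt{k!}=c_0e^{\beta t+\rho t^2/2}$. By Mehler's formula, for $1\le s<1/|\rho|$ and $u=(s-1)/(s+1)$,
$$Es^N=\Big(\frac{1-\rho^2}{1-\rho^2s^2}\Big)^{1/2}\exp\Big\{\frac{\mu^2u}{2(\sigma^2-u)}\Big\}.\tag{17}$$
Here $\ln s=2\operatorname{artanh}u$, and $u$ has the range that appears in $\Lambda$. Differentiation gives
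$$EN=\frac{\rho^2}{1-\rho^2}+\frac{\beta^2}{(1-\rho)^2},\qquad\operatorname{Var}N=\frac{2\rho^2}{(1-\rho^2)^2}+\frac{\beta^2(1+\rho)}{(1-\rho)^3}\le C(1+EN)^2.$$

(i) We claim that on $\mathcal P$,
$$B(\theta)\ge M^{-C}\exp\{-\Lambda(K+1,\mu^2/2,\sigma)\}.\tag{18}$$

First suppose $EN=K+\frac12$. The positive and negative parts of $N-EN$ both have mean at least $1/4$. By the Cauchy–Schwarz inequality, $\Pr(N\le K)$ and $\Pr(N>K)$ both exceed $cK^{-2}$.

Let $A_\theta$ be the lowering operator of the basis with parameter $\theta$. Then $A=(A_\theta-\rho A_\theta^*-\beta)/\sqrt{1-\rho^2}$. Apply (12) to the projection $v$ of $g_0$ onto $V_\theta^+$. Since $Ag_0=0$, only the coefficients $K$ and $K+1$ of $Av$ survive, and
$$\Pr(N\le K)\Pr(N>K)\le(K+1)(c_K^2+c_{K+1}^2)/(1-\rho^2).$$
As $1/(1-\rho^2)\le1+EN$, we obtain $c_K^2+c_{K+1}^2\ge cK^{-6}$.

Next suppose $EN<K+\frac12$ and $\theta\ne\theta_0$. Tilting the law of $N$ by $s^N$ replaces $(\beta,\rho)$ by $(\beta\sqrt s,\rho s)$, which gives another law of the same family. Choose $s>1$ so that the tilted mean is $K+\frac12$. Then $B(\theta)\ge cK^{-6}s^{-K-1}Es^N$, and (17) gives (18).

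If $EN>K+\frac12$, then $B(\theta)\ge1/(4EN^2)\ge M^{-C}$. At $\theta_0$, $\Lambda$ is infinite. This proves (18).

Since $B(\hat\theta)\le\|\delta\|^2\le M^C/n$, the first assertion follows. If $\gamma=0$, then at $\hat\theta$ some admissible $u$ satisfies
$$(K+1)\ln s-\frac{\mu^2u}{2(\sigma^2-u)}\ge\frac L2.$$
So $s\ge e^{L/(4K)}$. From $u<\sigma^2<1/u$ we get $|\sigma-1|\le C/s$ and $\mu^2\le CK(\ln s)/s$, which proves the second assertion.

(ii) The first assertion follows from $B(\theta)\le s^{-K}Es^N$ with a fixed $s$. For $\mu=0$ we have $\Pr(N=2j)=\sqrt{1-\rho^2}\binom{2j}j(\rho/2)^{2j}$. If also $\sigma\le1$, then
$$B(\theta)\le C\rho^K/\sqrt{K(1-\rho^2)}\le Ce^{-a^2/2}/a.$$
Hence $nB(\theta^*)\le C/H$.

(iii) Take convergent parameters and admissible points $u_j\to u$. If the limiting $y$ is zero, drop the negative term in $\Lambda$. If $y>0$ and $u<\sigma^2$, then $u<1$ and continuity applies. If $y>0$ and $u=\sigma^2$, the objective tends to $-\infty$, because $\sigma_j^2-u_j\le(1-u_j^2)/u_j$. This proves upper semicontinuity.

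At $m=0$, the constraint $\Lambda\ge1$ reads
$$2\gamma\tanh\tfrac1{2\gamma}\le r^2\le2\gamma\coth\tfrac1{2\gamma}.$$
The left endpoint lies in $(0,1)$. So the section of $\Theta_\gamma$ at $m=0$ is a nondegenerate segment, with strict inequalities in its interior. Also, $\Lambda$ is nonincreasing in $y$, and strictly decreasing wherever it is positive and finite. Shrinking a nonzero $m$ therefore makes both constraints strict. The remaining claims follow. ■

## D Proof of Lemma 2.3

The covariance of $Y_n$ is $K^{-1}\operatorname{tr}(\Pi_\theta\Pi_{\theta'})$. By (13), its increments have variance at most $C\Delta(\theta,\theta')$. All moments of a Gaussian quadratic form are controlled by its variance. Kolmogorov's criterion therefore gives tightness and the equicontinuity claim. Linear combinations of values of $Y_n$ are centered quadratic forms with operator norm $O(K^{-1/2})$, so they are asymptotically normal once their variances converge.

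To find the covariance, we use the Wigner function
$$w_\theta(x,p)=\int\Pi_\theta(x+u/2,x-u/2)e^{-ipu}\,du.$$
The following facts are standard (Folland (1989, Chapter 1)):

- $\operatorname{tr}(\Pi_\theta\Pi_{\theta'})=(2\pi)^{-1}\iint w_\theta w_{\theta'}$;
- $w_\theta(x,p)=w_{\theta_0}((x-\mu)/\sigma,\sigma p)$;
- $w_{\theta_0}$ depends only on $x^2+4p^2$, and $\int w_{\theta_0}\,dp=2\pi\sum_{k<K}h_k^2$.

Thus $\tilde w(x,y)=w_{\theta_0}(2\sqrt Kx,\sqrt Ky)$ is radial, and $\iint\tilde w^2=\pi$. By (2), its marginal converges weakly to that of the indicator of the unit disk. Radial symmetry then gives pointwise convergence of the Fourier transforms. The $L_2$ norms agree, so $\tilde w$ converges to that indicator in $L_2$. (This semiclassical limit is known; see Cunden, Facchi, and Ligabò (2023).) A change of variables gives the covariance of $\mathbb G$. ■

## E Proof of Lemma 2.4(i)–(ii)

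Write $W(v)=\int(v/g_0)\,d\alpha_n$, so that $EW(v)^2\le\|v\|^2$ for nonrandom $v$. Suppose the core is nonempty. Consider any $\delta$ with $\|\delta\|_{\mathcal C}+\|\delta'\|_{\mathcal C}\le M^{C_0}/\sqrt n$, and put $q=\delta/g_0$ and $v=\sqrt n\,\delta1_{\mathcal C}$.

On $\mathcal C$ we have $|q|\le M^{C_0-C_1/2}$ and $q^2+|(q^2)'|\le M^{2C_0+1}/(n\phi)$. Integrate by parts, using (4) and $E|\alpha_n(x)|\le C\sqrt{\phi(x)}$. For large $C_1$ we obtain, uniformly in $\delta$,
$$W(v)=Z(v)-\langle v,g_0\rangle Z(g_0)+o_p(1),\quad\sum_{x_i\in\mathcal C}q(x_i)^2=\|v\|^2+o_p(1),\quad\sum_{x_i\in\mathcal C}|q(x_i)|^3=o_p(1).\tag{19}$$
Here $Z(v)$ is defined pathwise by integration by parts against Brownian motion. Expanding the logarithm gives
$$2\ell_{\mathcal C}(1+q)=4Z(v)-4\|v\|^2-4\langle v,g_0\rangle Z(g_0)+o_p(1).\tag{20}$$
For $\delta=\hat g-g_0$, we have $\langle\delta,g_0\rangle=-\|\delta\|^2/2$ and $P(\mathcal C^c)\le M^C/n$. Hence $\langle v,g_0\rangle=o(1)$.

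We next place $\delta$ near a space that depends only on $\bar\theta$. The operator $A^+h_k=h_{k+1}/\sqrt{k+1}$ maps $L_2$ boundedly into the Sobolev space of order one, and $\delta=\langle\delta,g_0\rangle g_0+A^+A\delta$. The space $U_\theta=\mathbb Rg_0+A^+V_\theta^+$ contains $V_\theta$ and has dimension $K+2$.

Replace $A\delta\in V_{\hat\theta}^+$ by its projection onto $V^+_{\bar\theta}$, and use (13). For any interval $J$, we obtain
$$\sqrt n\,\delta=u_1+u_2+u_3,\qquad u_1\in S'_{\bar\theta}(J)\oplus(U_{\bar\theta}\ominus V_{\bar\theta}),\quad u_2\in V_{\bar\theta}\ominus S'_{\bar\theta}(J),\tag{21}$$
where $\|u_21_J\|$ and $\|u_3\|+\|u_3'\|$ are negligible.

Take $J=\mathcal C$. Integration by parts shows that $Z(u_31_{\mathcal C})$ is negligible. So is $Z(u_21_{\mathcal C})$, because $\chi^2(1_{\mathcal C}V_\theta)\le CM$ on the grid.

The function $u_11_{\mathcal C}$ lies in a space determined by $\bar\theta$, which contains $1_{\mathcal C}S_{\bar\theta}(\mathcal C)$ with codimension $O(H^2)$. Maximizing (20) over that space gives
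$$2\ell_{\mathcal C}(\hat p)\le\chi^2(1_{\mathcal C}S_{\bar\theta}(\mathcal C))+CH^2.$$
In the eigenbasis, the first term is $\sum_jZ(e_j1_{\mathcal C})^2/\lambda_j$. Since $\|e_j1_{\mathcal C^c}\|^2\le\kappa$, it differs negligibly from $\sum_jZ(e_j)^2$, uniformly on the grid.

If $K\le\sqrt L$, then $\bar\theta=\theta_0$ by Lemma 2.2(i), and $S_{\theta_0}(\mathcal C)=V_{\theta_0}$. The codimension is at most two and no union bound is needed, so $CH^2$ can be replaced by $O_p(1)$. This proves (i).

If $\gamma=0$, then (14) and Lemma 2.2(i) give $|A\delta(x)|\le n^{-1/2+o(1)}e^{-x^2/5}$. Since $\hat p'=A\delta/g_0$, it follows that $|\hat p-1|\le n^{-1/3}$ on $[-x_e,x_e]$. Both $nP(\mathcal T)$ and $nP_n(\mathcal T)$ are at most $n^{o(1)}$, which proves (ii). ■

## F Proof of Lemma 2.4(iii)–(iv)

Let $\gamma>0$. At $\theta=\bar\theta$, define
$$\omega^2=\sup_{x\notin\mathcal C}\big(1-(x-\mu)^2/a^2\big)_+,\qquad\Omega=KL^{-1/2}(\omega+\sqrt{H/L}),\qquad\Gamma=\Omega H/\sqrt L.$$
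By (2) and $a\ge c\sqrt L$, we have $K\omega^3\le C(\bar D+1)$ and $D_{\bar\theta}(\mathcal T)\le C(\Gamma+1)$. In particular,
$$R\le\Gamma\le R+CR^{2/3}(\bar D+1)^{1/3}.\tag{22}$$

A *block* is an interval $J\subset\mathcal T$ of length $b\le L^{-1/2}$. On a block, $\phi$ varies by a bounded factor and $|\hat p|\le M^C$. On the disk of radius $b$ around its midpoint, the exponent in (15) is at most $C\Omega b$. Apply (15) to $A\hat g$ and integrate $\hat p'=A\hat g/g_0$. This gives $|\hat p|\le M^Ce^{C\Omega b}$ on the disk. So there is a real polynomial $Q$ with
$$\|\hat p-Q\|_J\le\kappa,\qquad\deg Q\le\nu:=\lceil C(\Omega b+H)\rceil.\tag{23}$$
Write $N_J=nP(J)$ and $\hat N_J=nP_n(J)$.

**Lemma F.1** *Fix a block $J$, a degree $\nu$, and a large number $\bar N\ge\max(N_J,1/N_J,\nu)$ with $\kappa\le\bar N^{-5}$. Outside an event of probability $e^{-\nu}$, the condition $\hat N_J\le\bar N$ implies $\ell_J(p)\le C\nu\ln\bar N$ for every $p$ within $\kappa$, on $J$, of a polynomial $Q$ of degree at most $\nu$.*

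**Proof.** By (11),
$$\ell_J(p)\le2\bar N\ln(1+\|Q\|_J)+2\bar N-c\|Q\|_J^2/\bar N^3.$$
This is negative if $\|Q\|_J>\bar N^3$.

The remaining polynomials have an $\bar N^{-5}$-net $\{Q_j\}$ with at most $(3\bar N^8)^{\nu+1}$ elements. With $p_j=|Q_j|+2\bar N^{-5}$, we have $\ell_J(p)\le\max_j\ell_J(p_j)+1$. For $y=\int_J(p_j^2-1)\phi$,
$$Ee^{\ell_J(p_j)}=(1+y)^ne^{-ny}\le1.$$
Markov's inequality and a union bound finish the proof. ■

Below, the blocks and degrees depend on the data only through $\bar\theta$. Each exceptional probability can be made smaller than any fixed power of $1/M$, which permits a union bound over blocks and grid points.

For (iii), split $\mathcal T$ into $O(H)$ blocks of length of order $L^{-1/2}$, and take $\bar N=M^C$. This gives $\ell_{\mathcal T}(\hat p)\le CH(\Gamma+H^2)$. Now use (22) and Young's inequality. When $\theta$ is fixed at $\theta_0$, (23) holds with $\Omega=\sqrt K$, which gives the last sentence of the lemma.

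For (iv), note that $\bar D-D^\circ\le C\Gamma$. With (22) this gives $\bar D+\Gamma\le C(D^\circ+R)$. Split $\mathcal T$ into $O(\Gamma/H^3)$ blocks of length $b\asymp H^3/\Omega$, so that $\nu\asymp H^3$. Since $K\ge L^{11/4}$, we have $b\le L^{-1/2}$, and $\Gamma$ exceeds every fixed power of $H$. There are three kinds of blocks.

*Dense blocks: $N_J\ge H^{30}$.* These lie in $[-x_d,x_d]$. By Bernstein's inequality, $n|P_n-P|\le C\sqrt{N_JH}$ on all subintervals of $J$. So any continuous $u$ with $O(\nu)$ monotone pieces satisfies
$$|n(P_n-P)(u1_J)|\le C\nu\sqrt{N_JH}\,\|u\|_J.\tag{24}$$

Take $u=|Q|-1$, with $Q$ from (23), and put $t^2=P(u^21_J)/P(J)$. Applying (11) to $Q^2-1$ gives
$$\tfrac13\|u\|_J(2+\|u\|_J)\le\|Q^2-1\|_J\le C\nu t(2+\|u\|_J).$$
Thus $\|u\|_J\le C\nu t$, even if $Q$ changes sign. From $\ln p^2\le2(|p|-1)$ and (24),
$$\ell_J(\hat p)\le C\nu^2\sqrt{N_JH}\,t-N_Jt^2+\text{negligible}.$$
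If $\|u\|_J>1/H$, then $t\ge cH^{-4}$, and the first two terms have a negative sum.

Otherwise $Q$ has constant sign on $J$, and $u=\pm Q-1$ is a polynomial. Put $v=\sqrt n\,ug_01_J$. A second order expansion, with (24) applied to $u^2$, gives
$$2\ell_J(\hat p)\le4W(v)-(4-C/H)\|v\|^2+\text{negligible}.$$

By (21), $v$ is at negligible distance from the space
$$1_J\{S'_{\bar\theta}(J)+(U_{\bar\theta}\ominus V_{\bar\theta})+\mathbb Rg_0\}.$$
Let $F_J$ be the orthogonal projection of this space onto $\{Qg_01_J:\deg Q\le\nu\}$. Then $v$ is also at negligible distance from $F_J$. By (24) and (11), the functional $W$ has norm at most $CH^7$ on the polynomial space. So in both cases
$$2\ell_J(\hat p)\le(1+C/H)\sup\{W(v)^2:v\in F_J,\ \|v\|=1\}+\text{negligible}.$$

The sum of these suprema over the dense blocks is $T^2$, where $T$ is the supremum of $W$ on the unit ball of $\bigoplus_JF_J$. By Lemma A.2,
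$$ET^2\le\sum_J\dim F_J\le\bar D-D^\circ+C\Gamma/H,$$
where the expectation is taken at a fixed grid point.

We use the following consequence of Bousquet (2002). Let $T$ be the supremum of $n(P_n-P)f$ over a class with $nPf^2\le1$ and $|f|\le\zeta$. For $0<\varepsilon\le1$, with probability at least $1-e^{-x}$,
$$T\le(1+\varepsilon)ET+\sqrt{2x}+C\zeta x/\varepsilon.$$
Here $f=v/(\sqrt n\,g_0)$, and (11) allows $\zeta=H^{-2}$. Take $\varepsilon=1/H$ and $x=CH$. The dense blocks then contribute at most $\bar D-D^\circ+o(D^\circ+R)$ to $2\ell_{\mathcal T}(\hat p)$.

*Intermediate blocks: $1\le N_J<H^{30}$.* Since $K=O(n^\alpha)$, these lie in $|x|\ge c\sqrt L$. Their total length is therefore $O(\ln H/\sqrt L)$. Lemma F.1 with $\bar N=H^{31}$ bounds their contribution by $C\Omega(\ln H)^2/\sqrt L=o(\Gamma)$.

*Sparse blocks: $N_J<1$.* Here $n\phi\le C\Omega/H^3$. So the expected and actual numbers of observations in all sparse blocks together are $O(\Gamma/H^4)$. Since $|\hat p|\le M^C$, these blocks contribute at most $C\Gamma/H^3$.

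Finally, suppose $\hat a<x_e^-$ and, by symmetry, $\hat\mu\le0$. At least $cH^2$ observations exceed $x_e^-+L^{-1/2}$, and they all lie in sparse blocks. At each of them, (14) gives
$$\ln\hat p^2\le CL-cKL^{-3/2}\le-\tfrac c2KL^{-3/2}.$$
This lowers the bound for the sparse blocks by a constant times $H^2KL^{-3/2}=R\sqrt H$, which proves (iv). ■

## G Proof of Lemma 2.5

We evaluate $\ell$ at $g=g_0+v/\sqrt n\in V_\theta$, where $v=v_1+v_2+v_3$ is defined below. Put $q_j=v_j/(\sqrt n\,g_0)$ and $q=q_1+q_2+q_3$. If $\max_i|q(x_i)|=o_p(1)$, then
$$2\ell(g/g_0)=4W(v)-2\|v\|^2-2\sum_iq(x_i)^2+O\Big(\sum_i|q(x_i)|^3\Big).\tag{25}$$

Let $v_3=\sqrt n(\Pi_\theta g_0-g_0)$. It is nonrandom and $\|v_3\|\to0$. So $W(v_3)$ and $\sum_iq_3(x_i)^2$ are $o_p(1)$.

Let $v_1=\frac12\sum_jZ(e_j)e_j$, where $e_j$ is the eigenbasis of $S=S_\theta(\mathcal C)$. Each of
$$\sum_jW(e_j1_{\mathcal C^c})^2,\qquad\sum_jZ(e_j1_{\mathcal C^c})^2,\qquad\sum_j\sum_{x_i\notin\mathcal C}\frac{e_j(x_i)^2}{n\phi(x_i)}$$
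has mean at most $K\kappa$. So the part of $v_1$ outside $\mathcal C$ has a negligible effect on every term of (25). We may take $C_0$ large enough for (19) to apply to $v_1/\sqrt n$. Then
$$W(v_1)=\tfrac12\chi^2(S)+O_p(1),\qquad\sum_iq_1(x_i)^2=\|v_1\|^2+o_p(1)=\tfrac14\chi^2(S)+o_p(1),$$
and $\sum_i|q_1(x_i)|^3=o_p(1)$. Taking $v_2=0$ proves the first claim.

For the second, let $J=[-x_d^-,x_d^-]\setminus\mathcal C$. Let $e_j$ now be the eigenbasis of $S_{\theta^*}(J)$, whose dimension is $d'=D_{\theta^*}(J)+O(H^2)\le CR$. Put $v_2=\frac12\sum_jW(e_j1_J)e_j$. As before, its part outside $J$ is negligible. Since $J$ and $\mathcal C$ are disjoint, so are its cross terms with $v_1$.

At $\theta^*$, the quantity $\Omega$ of Appendix F is of order $K\sqrt H/L$. By (15), a unit vector of $V_{\theta^*}$ is within $\kappa$ of a polynomial of degree $CH$ on any block of length $H/\Omega$. So (11) gives $\sum_je_j^2\le CH\Omega$ on $J$. The vector $\psi=(e_j1_J/\sqrt{n\phi})_j$ therefore satisfies
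$$|\psi|^2\le\zeta:=H^{-3},\qquad nP(\psi\psi^\top)\le I.$$
Put $w=\sum_i(\psi(x_i)-P\psi)$, whose coordinates are the $W(e_j1_J)$. On $J$ we have $q_2=\frac12\psi^\top w$. We need three facts.

First, $|w|^2$ has mean $d'+O(1)$ and variance $O(d')$.

Second, the matrix Chernoff inequality (Tropp (2012)) gives, for $0<\varepsilon\le1$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_i\psi(x_i)\psi(x_i)^\top\Big)>1+\varepsilon\Big\}\le Ke^{-\varepsilon^2/(3\zeta)}.$$
Hence $\sum_iq_2(x_i)^2\le(1+o_p(1))|w|^2/4+o_p(1)$.

Third, condition on $x_i\in J$. The terms of $\psi(x_i)^\top w$ are bounded by $2\zeta$, and their total variance is at most $\zeta$. By Bernstein's inequality, $|q_2(x_i)|>H^{-1/2}$ has conditional probability at most $2e^{-cH^2}$. Since $nP(J)\le M^C$, we get $\max_i|q_2(x_i)|=o_p(1)$.

Including $v_2$ therefore raises the lower bound from (25) by $d'-o_p(R)$. By (5), the total is at least
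$$\chi^2(V_{\theta^*})-D_{\theta^*}(|x|>x_d^-)-o_p(R+\sqrt K).$$
Now apply (2) and (3). ■

## H Theorem 2.2 with a Positive Lower Bound

Let $\theta=\theta_0$ and $0<\epsilon_0<1$. The log likelihood ratio is $\ell(F(g/g_0))$, where $\|g\|=1$ and $F(p)=\{(1-\epsilon_0)p^2+\epsilon_0\}^{1/2}$. The function $F$ is 1-Lipschitz and increasing in $|p|$, and $F(1)=1$.

The bracketing argument of Appendix B now bounds the Hellinger distance between $\hat f$ and $\phi$. Since $\hat f-\phi=(1-\epsilon_0)(\hat g^2-\phi)$, (16) and the bounds on $\delta$ follow as before. From $F(1+q)^2=1+(1-\epsilon_0)(2q+q^2)$ and (19), the expansion (20) holds with $(1-\epsilon_0)v$ in place of $v$. Its maximum over a linear space is unchanged. The proof of Lemma 2.4(ii) is unchanged, and Lemma F.1 holds with $F(p_j)$ in place of $p_j$. This gives the upper bounds used for Theorem 2.2.

The lower bound is needed only for $K\le L^3$. Let $g$ be $g_0+v_1/((1-\epsilon_0)\sqrt n)$, rescaled to unit norm. Then
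$$(1-\epsilon_0)\sqrt n(g-g_0)=(1+O_p(n^{-1/2}))v_1+O_p(1)g_0.$$
The modified (20) shows that the core contributes $\chi^2(S_{\theta_0}(\mathcal C))+O_p(1)$. Outside the core, $\sum q(x_i)^2$ and $n\int q^2\phi$ are negligible, as in Appendix G. The expected and actual numbers of observations there are at most $M^C$. By the Cauchy–Schwarz inequality, that region contributes $o_p(1)$. ■
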